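# Closed-Loop Side Information in Federated Learning: Equilibrium and a Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the KLMS compression scheme for federated learning (FL), a client draws $K$ candidates from a global distribution and sends the index of one of them, chosen by importance weights. The server then rebuilds the global distribution from the decoded symbols. Existing guarantees hold this distribution fixed. We ask what the feedback loop converges to when $K$ stays bounded. For arbitrary positive client distributions on a finite alphabet, we prove that it has exactly one positive equilibrium. In the many-client limit, if the server gives weight $\eta$ to the latest round, the equilibrium is locally stable for all client distributions **if and only if $\eta\le (K-2)/(K-1)$**. Above this threshold the loop can fail to converge from almost every starting point, so a server without memory can fail for every $K$. We give three rules that always converge: an adaptive weight tending to the threshold, a Poisson number of candidates, and cumulative counts. The equilibrium is exact when clients agree. When they disagree, it behaves like an election with quota $1/K$.

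## 1 Introduction

Stochastic FL methods ask each client to send a sample from a distribution that only it knows. The KLMS scheme of Isik et al. (2024) lowers the cost of this message with a global distribution $p$ known to everyone. A shared seed generates $K$ candidates from $p$. The client selects one with probability proportional to its importance weight and sends the index in $\log_2K$ bits. The decoded symbol approximately follows the client's distribution once $\ln K$ sufficiently exceeds its Kullback–Leibler (KL) divergence from $p$.

In two of the four instances of KLMS, the side information $p$ is itself made from earlier messages. QSGD-KLMS uses the symbol frequencies of the previous round, and FedPM-KLMS uses counts of decoded masks. The bias caused by a finite $K$ therefore becomes part of the next round's candidates. A one-round analysis cannot tell whether this bias is corrected or amplified. We ask:

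> *When the side information is rebuilt from the clients' own selections, does it settle, and where?*

Two effects compete. Importance weights favor symbols that $p$ underrepresents, which pulls the loop toward rest. But clients that disagree rank the candidates differently, and cyclic rankings make the loop rotate, as in Condorcet's paradox. Our main tool is an inequality that limits this rotation for every population of clients. Our contributions:

1. We prove that the loop has a unique positive equilibrium for every $K\ge2$.
2. We determine the memory that the server needs for local stability: a fraction $1/(K-1)$ of the old side information is necessary and sufficient.
3. We give three globally convergent rules. One converges almost surely even with a single client per round.
4. We describe what is learned. For agreeing clients, $t$ rounds with $K$ candidates do the work of one round with $K^t$ candidates. A group of clients is guaranteed representation if its weight exceeds $1/K$, and can be erased if its weight is smaller.

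## 2 Related Work

**Compression by Importance Sampling:** KLMS builds on minimal random coding (Havasi et al., 2019) and the sample-size theorem of Chatterjee and Diaconis (2018). Later work sharpens the sample complexity (Flamich and Wells, 2024) and compresses both directions of an FL link (Egger et al., 2025). These analyses control the error of a selection from a given proposal. To our knowledge, the equilibrium of the closed loop has not been studied.

**Adaptive Proposals:** Population Monte Carlo fits proposals to weighted samples, with guarantees as the sample size grows (Douc et al., 2007). Reweighted wake-sleep uses finitely many samples (Bornschein and Bengio, 2015), and Naesseth et al. (2020) remove the resulting bias by changing the sampler. Ferbach et al. (2024) analyze repeated retraining on one-out-of-$K$ selections under a fixed reward. We keep $K$ finite and allow many conflicting targets, whose weights change with the proposal.

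**Selection Dynamics and Voting:** When preferences do not depend on $p$, our equilibrium condition is familiar. For $K=2$ it defines maximal lotteries (Fishburn, 1984). For larger $K$ it is closely related to stable lotteries (Cheng et al., 2020; Charikar et al., 2025) and multi-player alignment games (Cai and Zheng, 2026). The closest dynamical result is due to Laslier and Laslier (2017). They show that an urn reinforced according to a fixed tournament converges with three alternatives per comparison but can cycle with two. We borrow their discrete logarithm as a Lyapunov function in Theorem 4.4. The use of KL divergence for such dynamics is standard in stable games (Hofbauer and Sandholm, 2009). Those results concern vanishing steps or continuous time. Our inequality (4) handles steps close to one, and we prove a matching instability result.

## 3 Preliminaries

Let $\mathcal Y$ be the finite set of values of one block of parameters, with $|\mathcal Y|\ge2$. Let $\Delta$ be the set of strictly positive distributions on $\mathcal Y$. There are $N$ client types. Type $n$ has weight $\pi_n>0$, with $\sum_n\pi_n=1$, and a fixed target $q_n\in\Delta$.

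Given the global distribution $p$, its client-only distribution is proportional to $p^{1-\gamma}q_n^\gamma$, where $\gamma\in(0,1]$ is fixed. For $\gamma=1$ this is $q_n$. Smaller values model local training that starts at $p$ and moves part of the way to $q_n$. Divergences are in nats.

**One round of KLMS.** Put $w_n=(q_n/p)^\gamma$. The client draws $Y_1,\dots,Y_K$ independently from $p$, with $K\ge2$, and selects $Y_k$ with probability proportional to $w_n(Y_k)$. The decoded symbol has law $p(y)f_n(y;p)$, where

$$
f_n(y;p)=K\,\mathbb E\,\frac{w_n(y)}{w_n(y)+\sum_{k=2}^Kw_n(Y_k)}. \tag{1}
$$

Since $\mathbb E_pw_n\le1$, Jensen's inequality gives the standard bounds

$$
\frac{Kw_n(y)}{w_n(y)+K-1}\le f_n(y;p)\le K. \tag{2}
$$

Write $f=\sum_n\pi_nf_n$. The law of a symbol decoded from a random client is $\Phi(p)(y)=p(y)f(y;p)$. An *equilibrium* is a solution of $\Phi(p)=p$ in $\Delta$.

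**Moving average.** The server mixes the new frequencies into its side information. In the limit of many clients per round, this gives

$$
p_{t+1}=(1-\eta_t)p_t+\eta_t\Phi(p_t),\qquad p_0\in\Delta. \tag{3}
$$

The memoryless choice $\eta_t=1$ corresponds to QSGD-KLMS.

**Cumulative counts.** The server starts with positive counts $c_0(y)$, adds one for each decoded symbol, and normalizes the counts to obtain $p_t$. This corresponds to the FedPM aggregator without resets. Each round has $C\ge1$ clients, whose types are drawn independently from $\pi$ and who use independent candidates.

Both rules track the frequency of each value of the block. The servers of Isik et al. track coordinates separately, which is the same thing for blocks of one coordinate. Theorem 4.4(b) and Section 5.2 treat that variant for longer blocks.

## 4 KLMS in Closed Loop

Section 4.1 establishes the equilibrium and Section 4.2 its stability threshold. Section 4.3 gives two further convergent rules, and Section 4.4 describes the limit. All proofs are in Appendix A.

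### 4.1 A Unique Equilibrium

**Theorem 4.1.** *There is exactly one equilibrium $p^\star$. For every other $p\in\Delta$,*

$$
G(p):=\sum_y p^\star(y)\,f(y;p)^{1/(K-1)}-1>0. \tag{4}
$$

*Moreover, there is $c>0$ such that $G(p)\ge c\|p-p^\star\|^2$ near $p^\star$.*

The quantity $f(y;p)$ is the factor by which selection multiplies the probability of $y$. Inequality (4) says that these factors exceed one on average under $p^\star$, even after taking a $(K-1)$-th root. The root is what allows large steps.

### 4.2 How Much Memory the Server Needs

Define $\eta_K^\star=(K-2)/(K-1)$.

**Theorem 4.2.** *The following hold for the loop (3).*

*(a) Suppose that $\inf_t\eta_t>0$ and*

$$
\eta_t\le\eta_K^\star\Big(\max_y f(y;p_t)\Big)^{-1/(K-1)}\quad\text{for all }t. \tag{5}
$$

*Then $D_{KL}(p^\star\|p_t)$ is nonincreasing and $p_t\to p^\star$, from every $p_0\in\Delta$.*

*(b) For a constant step $0<\eta\le\eta_K^\star$, the equilibrium is locally exponentially stable.*

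*(c) For every constant step $\eta\in(\eta_K^\star,1]$, there are an alphabet and targets for which $p^\star$ is linearly unstable and $p_t$ fails to converge for Lebesgue-almost every $p_0$.*

The server can compute the right side of (5), since $f(\cdot\,;p_t)$ is the ratio of the new frequencies to $p_t$. For $K\ge3$, taking equality in (5) gives a globally convergent rule with $\eta_t\to\eta_K^\star$.

Since $f\le K$, part (a) also covers every constant step $0<\eta\le\eta_K^\star K^{-1/(K-1)}$. Retaining a fraction $(1+\ln K)/(K-1)$ of the old distribution is thus enough globally whenever that fraction is below one. For $K=2$, no constant step works for all targets.

### 4.3 Two Further Convergent Rules

Randomizing the number of candidates removes the need for memory.

**Theorem 4.3.** *Let the shared seed draw the number of candidates from a Poisson law with parameter $\mu>0$, conditioned to be positive. The resulting map $\Phi$ has a unique equilibrium. The memoryless loop $p_{t+1}=\Phi(p_t)$ converges to it from every $p_0\in\Delta$.*

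This equilibrium may differ from the one for fixed $K$. The next result needs no many-client limit, and it includes $K=2$.

**Theorem 4.4.** *Fix $K\ge2$ and $C\ge1$.*

*(a) With cumulative counts, $p_t\to p^\star$ almost surely.*

*(b) Suppose that $\mathcal Y=\{0,1\}^d$ and that all clients share a product target $q$. Let the server keep cumulative counts for each coordinate and use the product of the normalized counts as $p_t$. Then $p_t\to q$ almost surely.*

In part (b), the whole model may be a single block. Two candidates and one bit per message then suffice for exact learning in the limit.

### 4.4 What the Loop Learns

**Proposition 4.5.** *Let $\gamma=1$.*

*(a) If all clients share the target $q$, then $p^\star=q$. With $\eta_t=1$ and $L=q/p_0$,*

$$
\mathbb E_q\big(1-K^t/L\big)_+\le \mathrm{TV}(p_t,q)\le\mathbb E_q\frac{L}{L+K^t}.
$$

*(b) For arbitrary targets, pointwise on $\mathcal Y$,*

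$$
p^\star\ge\sum_n\frac{(\pi_nK-1)_+}{K-1}\,q_n .
$$

*Consequently, $\mathrm{TV}\big(p^\star,\sum_n\pi_nq_n\big)\le (N-1)/(K-1)$.*

When $\ln L$ concentrates around its mean under $q$, part (a) gives a cutoff at $t\ln K\approx D_{KL}(q\|p_0)$. This is the Chatterjee–Diaconis threshold with $K^t$ in place of $K$. Part (b) depends on neither the alphabet size nor the initial divergence.

## 5 Examples

Both examples use $\gamma=1$.

### 5.1 A Minority Below the Quota

Let $\mathcal Y=\{0,1\}$. A group of weight $\pi<1/K$ has target $\mathrm{Bern}(1-\varepsilon)$, and all other clients have target $\mathrm{Bern}(\varepsilon)$. As $\varepsilon\to0$, any limit point $\theta\in(0,1)$ of $p^\star(1)$ would satisfy $\theta=\pi(1-(1-\theta)^K)+(1-\pi)\theta^K$. Equivalently,

$$
\pi\sum_{j=0}^{K-2}(1-\theta)^j=(1-\pi)\sum_{j=0}^{K-2}\theta^j.
$$

This is impossible because $\pi(K-1)<1-\pi$. Proposition 4.5(b), applied to the majority, excludes $\theta=1$. Hence $p^\star(1)\to0$, although the clients' mean tends to $\pi$. The quota $1/K$ is sharp.

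### 5.2 Coordinatewise Frequencies

Uniqueness can fail if the server tracks coordinates separately and the clients disagree. Take $K=2$ and $p=\mathrm{Bern}(\theta_1)\otimes\mathrm{Bern}(\theta_2)$. Half of the clients treat coordinate 1 as primary, and the rest treat coordinate 2 as primary. Their product targets have log-odds $-\beta$ on the other coordinate. On the primary coordinate, the log-odds are $\beta^2$ for seven eighths of each half and $-\beta^2$ for the remainder.

As $\beta\to\infty$, the secondary coordinate matters only when the two candidates agree on the primary one. The expected change of $\theta_1$ converges in $C^1$, locally on $(0,1)^2$, to

$$
\tfrac12\theta_1(1-\theta_1)\big(\tfrac34-\theta_2^2-(1-\theta_2)^2\big),
$$

and symmetrically for $\theta_2$. This field has four nondegenerate zeros, with $\theta_1,\theta_2\in\{\frac12\pm\frac1{2\sqrt2}\}$. By the implicit function theorem, all four persist for large finite $\beta$.

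## 6 Discussion & Conclusion

Feeding decoded symbols back into the side information corrects the bias of KLMS when clients agree. When they disagree, the loop has a unique equilibrium that can differ from their mean, and its stability is governed by the threshold $(K-2)/(K-1)$.

Three questions remain open. For constant steps between $\eta_K^\star K^{-1/(K-1)}$ and $\eta_K^\star$, we prove local convergence only. Our unstable examples use large alphabets, so the threshold for a fixed small alphabet may be higher. Finally, our model of local training keeps the targets $q_n$ fixed, and tracking arbitrary moving targets needs a further argument.

## Appendix A: Proofs

We first prove a comparison lemma, from which all the convergence results for arbitrary targets follow.

### A.1 A Comparison Lemma

We use the exponential race representation of weighted selection (see Maddison, 2016). Give candidate $k$ the time $\xi_k/w_n(Y_k)$, where the $\xi_k$ are independent standard exponentials, and select the earliest. A candidate with symbol $y$ and exponential $\xi$ beats one fresh rival with probability

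$$
u_n(y,\xi;p)=\sum_zp(z)\exp\big(-\xi\,w_n(z)/w_n(y)\big).
$$

Therefore

$$
f_n(y;p)=\mathbb E_\xi\,A\big(u_n(y,\xi;p)\big),\qquad A(u)=Ku^{K-1}. \tag{6}
$$

Averaging over $K$ shows that (6) holds in the Poisson case with $A(u)=\mu e^{\mu u}/(e^\mu-1)$. In both cases $A'>0$ on $(0,1]$.

**Lemma A.1.** *Fix $n$ and $p,\bar p\in\Delta$. Let $Y\sim\bar p$ be independent of $\xi$, and put $u=u_n(Y,\xi;p)$ and $\bar u=u_n(Y,\xi;\bar p)$. Then*

$$
\mathbb E\big[A'(\bar u)(u-\bar u)\big]\ge1-\sum_yp(y)f_n(y;\bar p). \tag{7}
$$

*The inequality is strict for $p\ne\bar p$. For $p$ near $\bar p$, the two sides differ by at least $c\|p-\bar p\|^2$, with $c>0$ independent of $p$.*

*Proof.* Put $w=(q_n/\bar p)^\gamma$, $x=p/\bar p$ and $\tau=\xi/w(Y)$. The pair $(Y,\tau)$ has density $\bar p(y)w(y)e^{-\tau w(y)}$. Define

$$
F(\tau)=\sum_z\bar p(z)e^{-\tau w(z)},\qquad R(\tau)=\sum_zp(z)e^{-\tau w(z)}.
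$$

Then $\bar u=F(\tau)$, the density of $\tau$ is $-F'$, and

$$
u=\sum_z\bar p(z)x(z)\exp\Big(-\tau w(z)\big(x(Y)/x(z)\big)^\gamma\Big).
$$

For $a>0$ and $0<\gamma\le1$, the function $s\mapsto e^{-as^\gamma}$ has positive second derivative on $(0,\infty)$. Its tangent at $s=1$ gives $e^{-as^\gamma}\ge e^{-a}(1+\gamma a(1-s))$. Applying this to each summand,

$$
u\ge R(\tau)+\gamma\tau\sum_z\bar p(z)w(z)e^{-\tau w(z)}\big(x(z)-x(Y)\big). \tag{8}
$$

Given $\tau$, the law of $Y$ is proportional to the weights in this sum. The sum therefore has conditional mean zero. Integrating by parts, with $F(0)=R(0)=1$ and $R(\infty)=0$,

$$
\begin{aligned}
\mathbb E[A'(\bar u)u]&\ge\int_0^\infty A'(F)(-F')R\,d\tau
=A(1)+\int_0^\infty A(F)R'\,d\tau\\
&=A(1)-\sum_yp(y)f_n(y;\bar p).
\end{aligned}
$$

For $p=\bar p$ equality holds, so $\mathbb E[A'(\bar u)\bar u]=A(1)-1$. Subtracting proves (7).

If $p\ne\bar p$, then $x$ is not constant, so (8) is strict. For $x$ near $1$ and $\tau\in[1,2]$, Taylor's theorem bounds the gap in (8) below by a positive constant times $\sum_z(x(z)-x(Y))^2$. Since $x$ has mean one under $\bar p$, taking expectations gives the quadratic bound. ∎

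### A.2 Proof of Theorem 4.1

Let $b=\min_{n,y}q_n(y)$. By (2),

$$
\Phi(p)(y)\ge\frac{Kp(y)}{1+(K-1)(p(y)/b)^\gamma}. \tag{9}
$$

The right side increases with $p(y)$ and equals $b$ at $p(y)=b$. Thus $\Phi$ maps the nonempty compact convex set $\{p\in\Delta:p\ge b\}$ into itself. Brouwer's theorem gives an equilibrium $p^\star$, and $f(\cdot\,;p^\star)\equiv1$.

Write $u=u_n(y,\xi;p)$ and $u^\star=u_n(y,\xi;p^\star)$. For each $y$, the measure $\pi_nA(u^\star)e^{-\xi}d\xi$ on pairs $(n,\xi)$ has total mass $f(y;p^\star)=1$. Denote its expectation by $\widetilde{\mathbb E}_y$. By (6),

$$
f(y;p)=\widetilde{\mathbb E}_y\frac{A(u)}{A(u^\star)}. \tag{10}
$$

Average (7) over $n$ with $\bar p=p^\star$. The right side becomes $1-\sum_yp(y)f(y;p^\star)=0$. Hence

$$
S(p):=\sum_yp^\star(y)\,\widetilde{\mathbb E}_y\Big[\frac{A'(u^\star)}{A(u^\star)}(u-u^\star)\Big]>0\qquad(p\ne p^\star), \tag{11}
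$$

with a quadratic lower bound near $p^\star$.

For $A(u)=Ku^{K-1}$, equation (10) and Jensen's inequality give $f(y;p)^{1/(K-1)}\ge\widetilde{\mathbb E}_y[u/u^\star]$. Since $A'(u^\star)/A(u^\star)=(K-1)/u^\star$, we obtain $G(p)\ge S(p)/(K-1)$. This proves (4) and the quadratic bound. A second equilibrium $p$ would have $G(p)=0$, so none exists. ∎

### A.3 Proof of Theorem 4.2(a) and (b)

Put $D_t=D_{KL}(p^\star\|p_t)$. By (3),

$$
D_t-D_{t+1}=\sum_yp^\star(y)\ln\big(1+\eta_t(f(y;p_t)-1)\big). \tag{12}
$$

**(a)** Let $\Gamma(s)=\exp\big(\eta(K-1)(s^{1/(K-1)}-1)\big)$, with $\eta=\eta_t$. Then $\Gamma(1)=1$, $\Gamma'(1)=\eta$, and

$$
\Gamma''(s)=\eta\,\Gamma(s)\,s^{1/(K-1)-2}\big(\eta s^{1/(K-1)}-\eta_K^\star\big).
$$

By (5), $\Gamma$ is concave on $(0,\max_yf(y;p_t)]$. This interval contains $1$, because $f(\cdot\,;p_t)$ has mean one under $p_t$. Thus $\Gamma(s)\le1+\eta(s-1)$ on it, and (12) gives

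$$
D_t-D_{t+1}\ge\eta_t(K-1)G(p_t).
$$

The iterates stay in a sublevel set of $D_{KL}(p^\star\|\cdot)$, which is a compact subset of $\Delta$. Summing over $t$ shows that $G(p_t)\to0$. Since $G$ is continuous and vanishes only at $p^\star$, we have $p_t\to p^\star$.

**(b)** Near $s=1$,

$$
\ln(1+\eta(s-1))-\eta(K-1)(s^{1/(K-1)}-1)=\tfrac\eta2(\eta_K^\star-\eta)(s-1)^2+O(|s-1|^3).
$$

The quadratic term is nonnegative, and $f(y;p)-1=O(\|p-p^\star\|)$. By (12) and Theorem 4.1, for $p_t$ near $p^\star$,

$$
D_t-D_{t+1}\ge\eta(K-1)c\|p_t-p^\star\|^2-O(\|p_t-p^\star\|^3)\ge c'D_t
$$

for some $c'>0$. Small sublevel sets are therefore invariant, and $D_t$ decays geometrically on them. ∎

### A.4 Proof of Theorem 4.2(c)

Fix $\eta>\eta_K^\star$ and let $T(p)=(1-\eta)p+\eta\Phi(p)$. Given a list of candidates, let $s$ be the probability that a client selects the symbol $y$. Direct differentiation gives, for every symbol $z$,

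$$
\big|\partial s/\partial\ln p(z)\big|\le s(1-s). \tag{13}
$$

**Step 1: cyclic clients.** Take $\mathcal Y=\mathbb Z_M$ and a bijection $\sigma:\{1,\dots,M\}\to\{0,\dots,M-1\}$. For each $n\in\mathbb Z_M$, let $\pi_n=1/M$ and $q_n(n+\sigma(j))\propto\beta^j$. The map $\Phi$ commutes with shifts. Hence $p^\star$ is uniform, and $\chi(y)=e^{-2\pi iy/M}$ is an eigenvector of the derivative of $\Phi$ at $p^\star$.

As $\beta\to\infty$, each client selects the candidate with the largest rank $j$. By (13), the convergence is in $C^1$ near $p^\star$. In the limit, the selected rank is at most $j$ with probability $\big(\sum_{l\le j}p(n+\sigma(l))\big)^K$.

Let $h=\chi(\sigma(j))$ on $((j-1)/M,j/M]$, and put $H(v)=\int_0^vh$. Perturb $p^\star$ in the direction $\chi/M$. The derivative of the probability above is $\chi(n)Kv^{K-1}H(v)$ at $v=j/M$. Pairing with $\overline\chi$ shows that the limiting eigenvalue is

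$$
\int_0^1\overline h\;d\big(Kv^{K-1}H\big)=1+\lambda(h),\qquad
\lambda(h):=K(K-1)\int_0^1v^{K-2}\,\overline h\,H\,dv. \tag{14}
$$

The corresponding eigenvalue for $T$ is $1+\eta\lambda(h)$. Whenever $H(1)=0$, the identity $2\operatorname{Re}(\overline hH)=(|H|^2)'$ and integration by parts give

$$
2\operatorname{Re}\lambda(h)=-K(K-1)(K-2)\int_0^1v^{K-3}|H|^2\,dv. \tag{15}
$$

**Step 2: a spiral ranking.** For small $\delta>0$, put $a=(1-e^{-\delta})/\delta$ and $\kappa=2\pi/\delta$. Note that $1-a\le\delta/2$.

For $v\in(0,a]$, let $\varphi(v)$ be the fractional part of $\delta^{-1}\ln(a/v)$. The image of Lebesgue measure on $(0,a]$ has density

$$
\sum_{j\ge0}a\delta e^{-\delta(j+r)}=e^{-\delta r},\qquad r\in[0,1).
$$

For $v\in(a,1]$, define $\varphi(v)$ by $\int_0^{\varphi(v)}(1-e^{-\delta r})\,dr=v-a$. Then $\varphi$ is continuous almost everywhere and maps Lebesgue measure on $(0,1]$ to the uniform law.

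Set $h=e^{-2\pi i\varphi}$, so that $H(1)=0$. On $(0,a]$,

$$
h(v)=(v/a)^{i\kappa},\qquad H(v)=\frac{v\,h(v)}{1+i\kappa}.
$$

On $(a,1]$, we have $|H(v)|\le1-v\le\delta$. Equations (14) and (15) now give, for fixed $K$,

$$
\lambda(h)=\frac{(K-1)a^K}{1+i\kappa}+O(\delta^2),\qquad
2\operatorname{Re}\lambda(h)=-\frac{(K-1)(K-2)}{\kappa^2}+O(\delta^3).
$$

Consequently,

$$
|1+\eta\lambda(h)|^2=1+\frac{\eta(K-1)^2}{\kappa^2}(\eta-\eta_K^\star)+O(\delta^3).
$$

Fix $\delta$ small enough that this exceeds one.

To discretize, sort the numbers $\varphi((j-\frac12)/M)$ in increasing order, breaking ties arbitrarily. Let $\sigma(j)\in\{0,\dots,M-1\}$ be the position of the $j$-th number. Their empirical law converges to the uniform law, so

$$
\max_j\big|\sigma(j)/M-\varphi((j-\tfrac12)/M)\big|\to0.
$$

The step functions $h_M$ from Step 1 therefore converge to $h$ almost everywhere, and $\lambda(h_M)\to\lambda(h)$. Choose $M$ large and then $\beta$ large. The derivative of $T$ at $p^\star$ then has an eigenvalue of modulus greater than one.

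**Step 3: almost every orbit fails to converge.** A convergent orbit cannot have $p_t(y)\to0$. Indeed, (2) would give $f(y;p_t)\to K>1$, so $p_t(y)$ would eventually increase. Its limit thus lies in $\Delta$ and must be $p^\star$.

We use the following consequence of the center-stable manifold theorem (Hirsch et al., 1977). If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighborhood form a null set. Every orbit converging to $p^\star$ eventually enters this set. It remains to show that preimages of null sets under $T$ are null.

The map $T$ is real analytic on $\Delta$, so it suffices to show that its Jacobian determinant is not identically zero. Fix $z$ and use the coordinates $(p(y))_{y\ne z}$. Set them all equal to $\zeta$ and let $\zeta\to0$. Expand $\Phi(p)(y)$ over candidate lists.

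- By (13), lists with at least two entries different from $z$ contribute $O(\zeta)$ to the derivative.
- Lists with one entry $y$ and all other entries $z$ contribute $Kp(y)p(z)^{K-1}s$, where $s\to1$. By (13), the gradient of this term tends to $K$ times the $y$-th coordinate vector.

No other list can produce $y$. The derivative of $T$ therefore tends to $(1-\eta+\eta K)I$, which is invertible. ∎

### A.5 Proof of Theorem 4.3

Bound (9) also holds for one candidate. Averaging it over the number of candidates gives an equilibrium $p^\star$ as before. Equations (10) and (11) then apply with $A(u)\propto e^{\mu u}$. By Jensen's inequality,

$$
\sum_yp^\star(y)\ln f(y;p)\ge\sum_yp^\star(y)\,\widetilde{\mathbb E}_y[\mu(u-u^\star)]=S(p)>0\qquad(p\ne p^\star).
$$

This excludes a second equilibrium. With $\eta_t=1$, equation (12) gives $D_t-D_{t+1}\ge S(p_t)$. The compactness argument of Section A.3 proves convergence. ∎

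### A.6 Proof of Theorem 4.4

**(a)** Put $g(p)=\sum_yp^\star(y)f(y;p)-1$. By (4) and Jensen's inequality, $g(p)>0$ for $p\ne p^\star$. Let $m_t=m_0+Ct$ be the total count, let $\psi$ be the digamma function, and define

$$
V_t=\sum_yp^\star(y)\big(\psi(m_t)-\psi(c_t(y))\big).
$$

Since $\psi'(x)\ge1/x$, we have $V_t\ge\sum_yp^\star(y)\ln(1/p_t(y))\ge0$.

Let $k_y$ count the symbols equal to $y$ in the next round. Given the past,

$$
\mathbb Ek_y=Cp_t(y)f(y;p_t),\qquad \mathbb E[k_y(k_y-1)]\le C^2K^2p_t(y)^2.
$$

For $c>0$ and an integer $k\ge0$,

$$
\frac kc-\frac{k(k-1)}{2c^2}\le\psi(c+k)-\psi(c)=\sum_{j=0}^{k-1}\frac1{c+j}\le\frac kc.
$$

It follows that

$$
\mathbb E[V_{t+1}\mid\text{past}]\le V_t-\frac{C}{m_t}g(p_t)+\frac{C^2K^2}{2m_t^2}.
$$

The theorem of Robbins and Siegmund (1971) states that a nonnegative process with $\mathbb E[V_{t+1}\mid\text{past}]\le V_t-a_t+b_t$, where $a_t,b_t\ge0$ and $\sum b_t<\infty$, converges almost surely and has $\sum a_t<\infty$. Thus $V_t$ converges and $\liminf g(p_t)=0$, almost surely.

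Boundedness of $V_t$ keeps $p_t$ in a compact subset of $\Delta$. Hence a subsequence converges to $p^\star$, and all counts tend to infinity. Since $\psi(x)-\ln x\to0$, the sequence $D_{KL}(p^\star\|p_t)$ converges too. Its limit is zero along that subsequence, so $p_t\to p^\star$.

**(b)** Let $\theta_i$ and $\phi_i$ be the probabilities of a one in coordinate $i$ under $p$ and $q$. Put $\hat f_i(b)=\mathbb E_p[f(Y;p)\mid Y_i=b]$. Sum the function $V_t$ over coordinates, using the marginals of $q$ in place of $p^\star$. The same calculation applies with the error term multiplied by $d$ and with

$$
g(p)=\sum_i\big(\phi_i\hat f_i(1)+(1-\phi_i)\hat f_i(0)-1\big)=\sum_i(\phi_i-\theta_i)\big(\hat f_i(1)-\hat f_i(0)\big).
$$

The second equality uses $\theta_i\hat f_i(1)+(1-\theta_i)\hat f_i(0)=1$.

By (1), $f(y;p)$ is strictly increasing in $q(y)/p(y)$. Changing $y_i$ from $0$ to $1$ multiplies this ratio by $\phi_i(1-\theta_i)/(\theta_i(1-\phi_i))$, and the other coordinates are independent of $Y_i$. Hence $\hat f_i(1)-\hat f_i(0)$ has the sign of $\phi_i-\theta_i$. So $g(p)>0$ for $p\ne q$, and the argument concludes as in (a). ∎

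### A.7 Proof of Proposition 4.5

**(a)** At $p=q$ the weights are constant, so $p^\star=q$. Put $L_t=q/p_t$. By (2), $L_{t+1}\le(L_t+K-1)/K$, and hence $L_t\le1+K^{-t}L$. Also by (2), $L_t\ge K^{-t}L$. Substitute both bounds into $\mathrm{TV}(p_t,q)=\mathbb E_q(1-1/L_t)_+$.

**(b)** Fix $y$ and write $w_n=q_n(y)/p^\star(y)$. By (2),

$$
\sum_n\frac{\pi_nKw_n}{w_n+K-1}\le1.
$$

Each summand is at most one, so $(\pi_nK-1)w_n\le K-1$. This is equivalent to

$$
\frac{\pi_nK}{w_n+K-1}\ge\frac{\pi_nK-1}{K-1}.
$$

Substituting back gives $\sum_n(\pi_nK-1)_+w_n\le K-1$, which is the pointwise bound.

Finally, $(\pi_nK-1)_+/(K-1)\le\pi_n$. Both $p^\star$ and $\sum_n\pi_nq_n$ therefore dominate the same measure, whose mass is at least $(K-N)/(K-1)$. Their total variation distance is at most $(N-1)/(K-1)$. ∎
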